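# Avoiding Errors Can Be Exactly Optimal: When Homopolymer and GC Constraints Achieve the Capacity of DNA Substitution Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Codes for DNA data storage often forbid long homopolymers and balance the GC content. Weindel, Gimpel, Grass, and Heckel introduced two substitution channels to compare such constraints with uniformly random coding. An optimal code need not be of either kind, since it may use error-prone sequences rarely. In this paper, we ask when it does not use them at all. Throughout, the base substitution rate $p$ lies in $(0,3/4)$.

For the run-length varying channel, we give an explicit condition under which every capacity-achieving input, at every sequence length, avoids homopolymers longer than $m$. We give a second condition under which this constraint strictly reduces the capacity. If nucleotides in a run of length $r$ are substituted with probability $\min(3/4,\alpha r)$ and $\alpha$ is sufficiently small, the smallest $m$ that costs no capacity lies between $0.75\,\alpha^{-1/2}$ and $2.45\,\alpha^{-1/2}$.

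For the GC content channel with parabolic growth, we find a sharp threshold for the growth factor in closed form. At all sufficiently large even lengths, exact GC balance achieves the capacity per strand above the threshold and fails to do so below it.

## 1 Introduction

In DNA data storage, information is written as sequences over the nucleotides $\mathtt A,\mathtt C,\mathtt G,\mathtt T$. The error rate can depend on what is written, and long homopolymers and unbalanced GC content are the usual concerns. Constrained codes exclude such sequences. Unconstrained codes randomize the data and leave the errors to an error-correcting code.

Weindel et al. [WGGH23] compare these two designs on two channel models and conclude that randomization is preferable for existing systems. Their comparison is between two fixed schemes, so it does not say whether either scheme is the best possible. One might expect that a hard constraint never is. A noisy sequence still carries information, and the entropy gained by using a new sequence with small probability $\theta$ is of order $\theta\ln(1/\theta)$, which outweighs any cost linear in $\theta$.

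This reasoning fails once all nucleotides are noisy, because forbidden patterns then appear at the output anyway. We study two ways in which a constraint can be exactly optimal:

- **Lossless constraints.** The constrained channel has the same capacity as the unconstrained channel.
- **Forced constraints.** Every optimal input distribution satisfies the constraint with probability one, although the constraint is not imposed.

Our main finding is that both occur in the models of [WGGH23], and that we can locate where they begin.

For homopolymers, the optimal input stops using runs long before they become maximally error-prone. Under linear growth with factor $\alpha\to0$, the substitution rate saturates at a run-length of order $1/\alpha$. We show that the cutoff is $\Theta(\alpha^{-1/2})$ when the base rate is $\alpha^\beta$ with $\beta>1/2$, and $O(\alpha^{-1/2})$ when the base rate is fixed. We also locate the cutoff in low-noise limits of the exponential and logarithmic growth models.

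For GC content, we determine, for every base rate $p\in(0,3/4)$, the growth factor at which exact balance becomes optimal for long strands.

The paper is organized as follows. Section 2 discusses related work. Section 3 gives the two conditions for homopolymers and applies them to different substitution rate increases. Section 4 gives the threshold for GC content. Section 5 evaluates the results at a base rate of $1\%$. The longer proofs are in the appendices.

## 2 Related Work

The closest work is [WGGH23], from which we take both channels and the linear, exponential, logarithmic, and parabolic growth models. That paper studies achievable rates and Gilbert–Varshamov bounds. It does not optimize over input distributions or prove converses. Con and Ribeiro [CR25] give capacity theorems and efficient codes for the related channels with run-length dependent deletions.

Using error-prone patterns rarely is the idea of weakly constrained coding [Imm97, BS17, MJKL26]. Li, Han, and Siegel [LHS19] study the capacity of a flash memory channel with pattern-dependent errors through Markov approximations, low-noise asymptotics, and numerical bounds. Han and Marcus [HM09] derive low-noise asymptotics for input-constrained binary symmetric channels. Estimates of this kind do not show that two capacities are exactly equal.

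Exact optimality of constraints has recently been proved for other channels. Bouette et al. [BPCR26] and Kovačević [Kov26] find sticky channels on which zero-error run-length constrained codes achieve capacity. Varshney [Var26] constructs finite-state channels whose feedback capacity is attained by a prescribed constraint. These proofs test the optimality conditions against an explicit optimal output distribution. Substitutions split and merge runs, and no such distribution is known for the run-length varying channel. Our homopolymer results do not need one.

We use two known tools. The first is the optimality condition for a finite channel $W$ [Gal68, Theorem 4.5.1]. An input with output distribution $Q$ maximizes the mutual information if and only if

$$D(W_{\mathbf x}\|Q)\le I(\mathbf X;\mathbf Y)\quad\text{for all }\mathbf x,\tag{1}$$

where $W_{\mathbf x}$ is the output distribution for input $\mathbf x$. Moreover, $I(\mathbf X;\mathbf Y)\le \mathbb E\,D(W_{\mathbf X}\|Q')$ for every input and every distribution $Q'$.

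The second tool is that the logarithm of a mixture of positive product distributions is Lipschitz in the Hamming distance [PV14]. Polyanskiy and Wu [PW16] combine this fact with couplings to compare entropies. We apply their method to a random replacement of a run.

Constant-composition codes have been studied at finite length on memoryless channels, for example in [SMG15]. There the noise does not depend on the composition.

## 3 Homopolymers

In this section, we give a sufficient condition for a constraint on homopolymers (runs) to be forced and a necessary condition for it to be lossless. We then apply both to specific growth models.

### 3.1 Notation and preliminaries

Let $\Sigma=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$. Logarithms are natural. The channel $\mathrm{QSC}(s)$ keeps a nucleotide with probability $1-s$ and changes it to each other nucleotide with probability $s/3$. Its noise entropy

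$$H(s)=-(1-s)\ln(1-s)-s\ln(s/3)$$

is concave and increasing on $[0,3/4]$. For a base substitution rate $p\in(0,3/4)$, put

$$\lambda=1-\frac{4p}{3},\qquad L=H'(p)=\ln\frac{3(1-p)}{p}.$$

**Definition 1. The run-length varying channel [WGGH23]:** Let $p=p_1\le p_2\le\dots\le 3/4$. Given $\mathbf x\in\Sigma^n$, each nucleotide passes independently through $\mathrm{QSC}(p_r)$, where $r$ is the length of the maximal run of $\mathbf x$ that contains it.

Let $\mathcal A_m$ be the set of sequences whose runs have length at most $m$. Let $C^{(n)}$ be the maximum of $I(\mathbf X;\mathbf Y)$ over inputs of length $n$, and let $C_m^{(n)}$ be the maximum over those supported on $\mathcal A_m$.

Two sequences can be joined by a nucleotide that differs from both of its neighbors, and they then see independent copies of the channel. Hence $C^{(n+n'+1)}\ge C^{(n)}+C^{(n')}$, and likewise under the constraint. The limits

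$$C=\lim_{n\to\infty} C^{(n)}/n,\qquad C_m=\lim_{n\to\infty} C^{(n)}_m/n$$

therefore exist. By the coding theorem for separated blocks and Fano's inequality, they are the capacities without and with the constraint.

**Definition 2. Lossless and forced constraints:** The constraint $m$ is *lossless* if $C_m=C$. It is *forced* if, for every $n$, every input attaining $C^{(n)}$ is supported on $\mathcal A_m$. The cutoffs $m^*$ and $m^{**}$ are the smallest lossless and the smallest forced constraint, or $\infty$ if there is none.

Both properties persist when $m$ increases. A forced constraint is lossless, so $m^*\le m^{**}$.

### 3.2 Conditions for exact optimality

The idea behind the sufficient condition is that the encoder can make the additional substitutions of a long run itself. They break the run into shorter runs, which are less noisy. The output distribution changes little, but the substitutions now carry information.

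To state the condition, send a two-sided infinite run through $\mathrm{QSC}(\delta)$. The result is i.i.d. with nucleotide probabilities $(a_1,\dots,a_4)=(1-\delta,\delta/3,\delta/3,\delta/3)$. A given position lies in a run of length $j$ with probability $q_\delta(j)=j\sum_b a_b^j(1-a_b)^2$. For $k\in\{1,2,\dots,\infty\}$, define

$$\bar p_k(\delta)=\sum_{j\ge1}q_\delta(j)\,p_{\min(j,k)},\qquad \rho_k(\delta)=\sum_{b=1}^4\frac{(1-a_b)a_b^{k+1}}{1-a_b^{k+1}},$$

with $\rho_\infty=0$. The proof of the following theorem is in Appendix A.

**Theorem 1. Conditions for forced and lossless constraints:**

1. Suppose $p_{m+1}>p$, and put $\delta_r=(p_r-p)/\lambda$. Suppose that for every $r>m$ there is a $k$ such that
$$\Delta_r\triangleq H(p_r)-H(\bar p_k(\delta_r))-L\left(\bar p_k(\delta_r)-p+\lambda\rho_k(\delta_r)+\frac{2(p_r-p)}{3r}\right)>0.\tag{2}$$
Then the constraint $m$ is forced. More precisely, every input of length $n$ satisfies
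$$I(\mathbf X;\mathbf Y)\le C^{(n)}-\sum_{r>m}\Delta_r\,\mathbb E N_r,$$
where $N_r$ is the number of nucleotides of $\mathbf X$ in runs of length $r$.

2. If the constraint $m$ is lossless, then
$$(1-p_{m+1})^{m+1}\ln\frac1{2p_m+mp_m^2+mp}\le(m+1)\big(H(p_{m+1})+p_m\big).\tag{3}$$

Neither condition involves the capacity, whose value is unknown.

### 3.3 Cutoffs for different substitution rate increases

Consider first the linear growth model

$$p_r=\min\big(3/4,\ p+\alpha(r-1)\big).$$

Finiteness of $m^*$ is easy in this model. If $p_{r_0}=3/4$, a run of length at least $2r_0$ can be split into runs of length between $r_0$ and $2r_0-1$ without changing the output distribution. This gives $m^*=O(1/\alpha)$. The next theorem shows that the cutoff comes much earlier.

**Theorem 2. Cutoff for linear growth:** Let $\alpha\to0$.

1. Let $p=\alpha^\beta$ with fixed $\beta>1/2$, and let $\omega$ solve $\omega e^\omega=\min(1,2\beta-1)$. Then
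$$\sqrt\omega-o(1)\le m^*\sqrt\alpha\le m^{**}\sqrt\alpha\le\sqrt{2+4\beta}+o(1).$$
2. If $p$ is fixed, then $m^{**}\sqrt\alpha\le2\sqrt\lambda+o(1)$.

*Proof.* The distribution $q_\delta$ has mean $1+g(\delta)$, where

$$g(\delta)=2\sum_b\frac{a_b^2}{1-a_b}=\frac2\delta+\frac{18}{3-\delta}-10$$

is decreasing on $(0,3/4]$. Take $k=\infty$ in (2) and write $g=g(\delta_{m+1})$. For $r>m$, we have $\bar p_\infty(\delta_r)\le p+\alpha g$ and $(p_r-p)/r\le\alpha$. The constraint $m$ is therefore forced if $p+\alpha g\le3/4$ and

$$H(p_{m+1})>H(p+\alpha g)+\alpha L\,(g+2/3).\tag{4}$$

Let $m=\lfloor t/\sqrt\alpha\rfloor$ with fixed $t>0$, and let $\Lambda=\ln(1/\alpha)$.

In the first case, $p_{m+1}\sim t\sqrt\alpha$, $\alpha g\sim2\sqrt\alpha/t$, and $L\sim\beta\Lambda$. After division by $\sqrt\alpha\,\Lambda$, the two sides of (4) tend to $t/2$ and $(1+2\beta)/t$. So (4) holds for small $\alpha$ if $t^2>2+4\beta$. After division by $\Lambda/2$, the two sides of (3) tend to $e^{-t^2}\min(1,2\beta-1)$ and $t^2$. So (3) fails if $t^2<\omega$.

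In the second case, subtract $H(p)$ from both sides of (4) and divide by $L\sqrt\alpha$. The limits are $t$ and $4\lambda/t$, so (4) holds for small $\alpha$ if $t>2\sqrt\lambda$. ∎

For $\beta=1$, the constants are $\sqrt\omega\approx0.753$ and $\sqrt6\approx2.449$. In the regime of part 1, a run at the cutoff suffers only a constant expected number of substitutions, and its substitution rate tends to zero.

The two conditions are closer together when the substitution rate jumps at the constraint.

**Theorem 3. Thresholds for two substitution rates:** Let $p_r=p$ for $r\le m$ and $p_r=p'$ for $r>m$. The following hold for all sufficiently large $m$.

1. Fix $p$ and $\tau>\ln2$, and let $p'=p+\lambda\tau/m$. Then the constraint $m$ is forced.
2. Fix $\gamma>1$ and $\tau>0$, and let $p=m^{-\gamma}$ and $p'=\tau/m$. Then the constraint $m$ is forced if $\tau>\ln(\gamma+1)$, and it is not lossless if $\tau<\ln\gamma$.
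3. Fix $p'\in(0,3/4]$, and let $B=3(m+1)H(p')/(2p')$. Then the constraint $m$ is forced if $4e^{-B}\le p\le p'/2$, and it is not lossless if $0<p\le e^{-B}/(2m)$.

By part 1, a jump of $0.7/m$ in the substitution rate suffices at any fixed base rate. Part 3 locates the critical base rate, which is exponentially small in $m$, within a factor of $8m$. It also shows that noise on the *permitted* sequences is needed: when they are clean enough, the forbidden runs become worth using.

Appendix C proves Theorem 3 and treats the exponential and logarithmic growth models.

## 4 GC-Content

In this section, we determine when exact GC balance is optimal. Here the sufficient and the necessary condition meet.

### 4.1 Notation and preliminaries

**Definition 3. The GC content channel with parabolic growth [WGGH23]:** Let $\mathbf x\in\Sigma^n$ contain $w$ nucleotides from $\{\mathtt G,\mathtt C\}$. Each nucleotide passes independently through $\mathrm{QSC}(p_w)$, where

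$$p_w=\min\Big(3/4,\ p+\alpha\big(w/n-1/2\big)^2\Big).$$

Let $n$ be even, and let $\mathcal S_0$ be the set of sequences with $w=n/2$. Per nucleotide, the effect of this constraint vanishes as $n\to\infty$. We therefore consider the capacity per strand, which is the maximum of $I(\mathbf X;\mathbf Y)$ at length $n$. It is the largest rate of a code over many ordered strands, each passing once through the channel.

### 4.2 The threshold for exact balance

**Theorem 4. Threshold for exact GC balance:** Fix $p\in(0,3/4)$ and $\alpha\ge0$, and define

$$\alpha^*=\frac{2\lambda^4}{(1-\lambda^2)L}.$$

The following hold for all sufficiently large even $n$.

1. If $\alpha>\alpha^*$, the uniform distribution on $\mathcal S_0$ achieves the capacity per strand, and every input that achieves it is supported on $\mathcal S_0$.
2. If $\alpha<\alpha^*$, no input supported on $\mathcal S_0$ achieves the capacity per strand.

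The proof is in Appendix B. A sequence with $w=n/2+k$ produces outputs that are slightly unusual for a balanced code. For $k=o(n)$, this is worth about $\alpha^*Lk^2/n$ nats, while the additional substitutions cost about $\alpha Lk^2/n$ nats. The proof makes this comparison precise and then shows that large imbalances do not help either when $\alpha>\alpha^*$.

## 5 Numerical evaluation

Condition (4) is not asymptotic. Table 1 evaluates it at the base rate $p=1\%$ used in [WGGH23].

| Growth factor $\alpha$ | Forced constraint $m$ | Left side of (4) | Right side of (4) | First $r$ with $p_r=3/4$ |
|---|---|---|---|---|
| 0.01 | 20 | 0.745 | 0.738 | 75 |
| 0.05 | 9 | 1.195 | 0.983 | 16 |
| 0.10 | 6 | 1.339 | 1.250 | 9 |

**Table 1.** Upper bounds on $m^{**}$ for linear growth with $p=1\%$.

For example, when $\alpha=0.1$, no optimal input of any length contains a run of seven or more nucleotides.

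For the GC content channel with $p=1\%$, Theorem 4 gives $\alpha^*\approx12.57$. Exact balance is therefore strictly suboptimal for sufficiently long strands at every growth factor in the range $0\le\alpha<10$ examined in [WGGH23].

## 6 Conclusion

On both channels, excluding error-prone sequences can be exactly optimal among all input distributions. This is compatible with the practical recommendation of [WGGH23], because the gain over randomization can be very small.

The results have limitations. The two conditions of Theorem 1 do not coincide in general. For linear growth, we do not determine the constant in the cutoff, and at a fixed base rate we prove no matching lower bound as $\alpha\to0$. The case $\alpha=\alpha^*$ of Theorem 4 is not covered. Finally, the models allow only symmetric substitutions and a single read of each strand.

## Appendix A: Proof of Theorem 1

To *isolate* a set of positions means to visit them in order and give each a nucleotide that differs from both of its current neighbors. Afterwards, each of these positions is a run of length one.

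Let $d_k(\mathbf v)$ be the largest number of disjoint constant intervals of length $k+1$ in $\mathbf v$. A run of length $j$ contributes $\lfloor j/(k+1)\rfloor$ to it. Let $\mathbf V$ be a run of length $r$ sent through $\mathrm{QSC}(\delta)$. Runs of nucleotide $b$ with length at least $i(k+1)$ start with asymptotic density $(1-a_b)a_b^{i(k+1)}$. Summing over $i\ge1$ and $b$, and using that $d_k$ is superadditive under concatenation, we obtain

$$\lim_{r\to\infty}\frac{\mathbb E\,d_k(\mathbf V)}r=\rho_k(\delta),\qquad \mathbb E\,d_k(\mathbf V)\le r\rho_k(\delta).\tag{5}$$

### A.1 The sufficient condition

Let $\mathbf x$ contain a maximal run of length $r$ with $p_r>p$. Fix $k$ and $s\in[p,p_r)$, and put

$$\delta=\frac{p_r-s}{1-4s/3}.$$

Then $\mathrm{QSC}(\delta)$ followed by $\mathrm{QSC}(s)$ is $\mathrm{QSC}(p_r)$. Theorem 1 needs only $s=p$, while Appendix C uses another value. Construct a random sequence $\mathbf X'$ as follows.

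1. Replace the run by its image $\mathbf V$ under $\mathrm{QSC}(\delta)$.
2. Mark every $(k+1)$-th position in each run of $\mathbf V$. Also mark an end of $\mathbf V$ if it equals the adjacent nucleotide outside $\mathbf V$.
3. Isolate the marked positions.

Let $R$ be the run-length in $\mathbf X'$ at a uniformly random position of the replaced interval.

**Lemma 1. Replacing a run:** The other runs of $\mathbf x$ remain maximal runs of $\mathbf X'$, and $\mathbb E p_R\le\bar p_k(\delta)$. For the output distribution $Q$ of any input,

$$\frac{\mathbb E\,D(W_{\mathbf X'}\|Q)-D(W_{\mathbf x}\|Q)}r\ge H(p_r)-H(\bar p_k(\delta))-L\left(\mathbb E|p_R-s|+\lambda\rho_k(\delta)+\frac{2(p_r-s)}{3r}\right).\tag{6}$$

*Proof.* After step 3, both ends of the interval differ from their outer neighbors, which gives the first claim. The run-length at each position of the interval is at most $k$ and at most its run-length in $\mathbf V$. Extending $\mathbf V$ to a two-sided i.i.d. sequence can only lengthen its runs. Hence $\mathbb Ep_R\le\bar p_k(\delta)$. Since $H$ is concave and increasing,

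$$H(W_{\mathbf x})-\mathbb E H(W_{\mathbf X'})\ge r\big(H(p_r)-H(\bar p_k(\delta))\big).\tag{7}$$

Next, we couple the outputs $\mathbf Y$ of $\mathbf x$ and $\mathbf Y'$ of $\mathbf X'$. Outside the interval, take them equal. Inside, generate $Y_i$ by sending $V_i$ through $\mathrm{QSC}(s)$, so that $\mathbf Y\sim W_{\mathbf x}$. Let $R_i$ be the run-length in $\mathbf X'$ at position $i$. Given $\mathbf V$ and $\mathbf X'$, the distributions of $Y_i$ and $Y_i'$ have total variation distance at most

$$(1-4s/3)\,\mathbf 1\{V_i\ne X_i'\}+|p_{R_i}-s|.$$

Couple them optimally, and independently over $i$. Each end of $\mathbf V$ equals its outer neighbor with probability at most $\delta/3$. By (5), the expected number of marks is therefore at most $r\rho_k(\delta)+2\delta/3$. So the expected Hamming distance between $\mathbf Y$ and $\mathbf Y'$ is at most $r$ times the expression multiplying $L$ in (6).

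Changing one nucleotide of $\mathbf y$ changes $W_{\mathbf u}(\mathbf y)$ by a factor of at most $e^L$, for every input $\mathbf u$. The same holds for the mixture $Q$, so $\ln Q$ is $L$-Lipschitz. Now (6) follows from (7) and the identity $D(W_{\mathbf x}\|Q)=-H(W_{\mathbf x})-\mathbb E\ln Q(\mathbf Y)$. ∎

For $s=p$, the right side of (6) is at least $\Delta_r$. Let $Q$ be the output distribution of an input attaining $C^{(n)}$. Given $\mathbf x$, replace its original runs of length greater than $m$ one after another. Lemma 1 applies at every step, and by (1) the final sequence has divergence at most $C^{(n)}$. Hence

$$D(W_{\mathbf x}\|Q)\le C^{(n)}-\sum_{r>m}\Delta_rN_r(\mathbf x).$$

Averaging over an arbitrary input proves part 1 of Theorem 1.

### A.2 The necessary condition

The equality $C_m=C$ concerns only rates, so (1) cannot be applied to it directly. The next lemma takes the place of (1). Its first step is a version for windows of the familiar bound $P(x)\le e^{-C}$ on an optimal input of a memoryless channel.

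**Lemma 2. A test for lossless constraints:** For $\mathbf y\in\Sigma^n$, let $M(\mathbf y)=\sum_{\mathbf x\in\mathcal A_m\cap\Sigma^n}W_{\mathbf x}(\mathbf y)$. If $C_m=C$, then as $n\to\infty$, uniformly in $\mathbf z\in\Sigma^n$,

$$-\mathbb E_{\mathbf Y\sim W_{\mathbf z}}\ln M(\mathbf Y)\le H(W_{\mathbf z})+o(n).$$

*Proof.* Fix $n$ and put $N=n+2m$. Let $\mathbf X$ attain $C_m^{(KN)}$, with output $\mathbf Y$. Since $C_m=C$, as $K\to\infty$ every input $\mathbf X'$ of the same length satisfies

$$I(\mathbf X';\mathbf Y')\le I(\mathbf X;\mathbf Y)+o(K).\tag{8}$$

Divide the positions into $K$ windows of length $N$. Each window consists of a *core* of length $n$ between two *margins* of length $m$. For sequences in $\mathcal A_m$, the content of a window determines the run-lengths on its core. Let $P_K$ be the average distribution of the input windows, and let $Q_K$ be the average distribution of the output cores. Pass to a subsequence on which $P_K\to P$ and $Q_K\to Q$.

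To *insert* sequences into a set $S$ of windows, write them on the cores and then isolate the margins of these windows. Call the result $\mathbf X'$ and its output $\mathbf Y'$. Each inserted sequence sees an independent copy of the channel of length $n$.

Let $U$ be the set of positions at distance greater than $m$ from all windows in $S$. The nucleotides and run-lengths on $U$ are unchanged. So, given $\mathbf X$ and $S$, the outputs $\mathbf Y'_U$ and $\mathbf Y_U$ have the same distribution.

*Step 1: no window is too likely.* Fix $\mathbf u\in\mathcal A_m\cap\Sigma^N$ with $P(\mathbf u)>0$, and put $\nu=P_K(\mathbf u)$. Let $S$ be the set of windows equal to $\mathbf u$. Then $\mathbb E|S|=K\nu$, and subadditivity and concavity of entropy give $H(S)\le K\nu\ln(e/\nu)$.

Insert independent sequences drawn from an input attaining $C^{(n)}$. The output $\mathbf Y'$ depends on $\mathbf X$, $S$, and the inserted sequences only through $\mathbf X'$. Hence

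$$I(\mathbf X';\mathbf Y')\ge I(\mathbf X;\mathbf Y_U\mid S)+K\nu\,C^{(n)}.$$

Given $S$, the original outputs on the cores in $S$ are independent of $\mathbf X$ and the other outputs. At most $4m|S|$ further positions lie outside $U$. Therefore

$$I(\mathbf X;\mathbf Y)\le H(S)+I(\mathbf X;\mathbf Y_U\mid S)+4mK\nu\ln4.$$

Combining both bounds with (8) and letting $K\to\infty$ gives

$$P(\mathbf u)\le e\,4^{4m}e^{-C^{(n)}}.\tag{9}$$

*Step 2: no sequence is too easy to recognize.* Now let $S$ contain each window independently with probability $\theta$, independently of $\mathbf X$, and insert $\mathbf z$. Then

$$I(\mathbf X';\mathbf Y')\ge I(S;\mathbf Y')+I(\mathbf X;\mathbf Y_U\mid S).$$

The indicators of the windows in $S$ are independent. So $I(S;\mathbf Y')$ is at least the sum, over windows, of the mutual information between the indicator and the output core. Write each of these as an average of two divergences, and keep only the one for an inserted window. By convexity of the divergence,

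$$I(S;\mathbf Y')\ge K\theta\,D\big(W_{\mathbf z}\,\|\,(1-\theta)Q_K+\theta W_{\mathbf z}\big).$$

Put $c_i=H(Y_i\mid Y_1,\dots,Y_{i-1})-H(Y_i\mid\mathbf X)$. Since the outputs are independent given $\mathbf X$, we have $c_i\in[0,\ln4]$, $\sum_ic_i=I(\mathbf X;\mathbf Y)$, and $I(\mathbf X;\mathbf Y_U)\ge\sum_{i\in U}c_i$ for every fixed $U$. A core position lies outside $U$ with probability $\theta$, and a margin position with probability at most $2\theta$. Hence

$$I(\mathbf X;\mathbf Y_U\mid S)\ge(1-\theta)I(\mathbf X;\mathbf Y)-2mK\theta\ln4.$$

Use (8) and $I(\mathbf X;\mathbf Y)=KNC+o(K)$, and divide by $K\theta$. Letting first $K\to\infty$ and then $\theta\to0$ gives

$$D(W_{\mathbf z}\|Q)\le NC+2m\ln4.\tag{10}$$

*Step 3: the capacity cancels.* A core $\mathbf x\in\mathcal A_m$ belongs to at most $4^{2m}$ windows. The margins affect the substitution rate only on the first and last run of $\mathbf x$, that is, on at most $2m$ positions. Every transition probability lies in $[p/3,1]$. So (9) gives

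$$Q(\mathbf y)\le e\,4^{6m}(3/p)^{2m}e^{-C^{(n)}}M(\mathbf y).$$

Substituting this in (10) yields

$$-\mathbb E_{\mathbf Y\sim W_{\mathbf z}}\ln M(\mathbf Y)-H(W_{\mathbf z})\le nC-C^{(n)}+O(1)=o(n).\qquad∎$$

To prove part 2 of Theorem 1, let $\mathbf z$ consist of $K$ runs of length $m+1$, which we call blocks. Then $H(W_{\mathbf z})=K(m+1)H(p_{m+1})$. Call a block *clean* for $\mathbf y$ if $\mathbf y$ agrees with $\mathbf z$ on it. Under $W_{\mathbf z}$, this has probability $(1-p_{m+1})^{m+1}$.

For $\mathbf x\in\mathcal A_m$, bound the factors of $W_{\mathbf x}(\mathbf y)$ by $1$ where $x_i=y_i$ and by $p_m/3$ where $x_i\ne y_i$. Summed over all contents of a block, these bounds give $(1+p_m)^{m+1}$.

On a clean block, $\mathbf x$ must differ from $\mathbf y$, because $\mathbf x$ has no run of length $m+1$. There are three cases.

- They differ at an end of the block. These contents contribute at most $2p_m(1+p_m)^{m+1}$.
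- They differ at two adjacent positions. These contents contribute at most $mp_m^2(1+p_m)^{m+1}$.
- Otherwise, every differing position is a run of length one in $\mathbf x$, and its factor is $p/3$. These contents contribute at most $mp(1+p_m)^{m+1}$.

Each bound depends only on the content of $\mathbf x$ in that block, so the sum over $\mathbf x$ is at most the product of the sums over blocks. Therefore

$$-\mathbb E\ln M(\mathbf Y)\ge K\left[(1-p_{m+1})^{m+1}\ln\frac1{2p_m+mp_m^2+mp}-(m+1)p_m\right].$$

Lemma 2 with $K\to\infty$ gives (3). This completes the proof of Theorem 1.

## Appendix B: Proof of Theorem 4

We check (1) for the output distribution $Q$ of the uniform input on $\mathcal S_0$.

Let $\sigma=1$ on $\{\mathtt G,\mathtt C\}$ and $\sigma=-1$ on $\{\mathtt A,\mathtt T\}$. Write $k=w-n/2$ for the imbalance of the input and $J=\frac12\sum_i\sigma(Y_i)$ for that of the output. Under $\mathrm{QSC}(s)$, the signs $\sigma(Y_i)$ are independent with means $\mu\,\sigma(x_i)$, where $\mu=1-4s/3$. Let $P_\mu$ be the distribution of $J$ for a balanced input.

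By symmetry, $Q(\mathbf y)$ depends only on the imbalance $j$ of $\mathbf y$, and

$$Q(\mathbf y)=4^{-n}e^{-F(j)},\qquad F(j)=\ln P_0(j)-\ln P_\lambda(j).$$

The function $F$ is even, and it is $L$-Lipschitz by the argument in Lemma 1. Let $G(k,\mu)=\mathbb EF(J)$ for an input with imbalance $k$ and noise parameter $\mu$. Then

$$D_k\triangleq D(W_{\mathbf x}\|Q)=n\ln4-nH(p_w)+G(k,\mu_k),\qquad \mu_k=\max\Big(0,\ \lambda-\frac{4\alpha k^2}{3n^2}\Big).$$

The divergence equals $D_0$ on all of $\mathcal S_0$. So the uniform input has mutual information $D_0$ and is optimal among balanced inputs. Since $D_{-k}=D_k$, it suffices to prove the following for large $n$:

- If $\alpha>\alpha^*$, then $D_k<D_0$ for all $k\ge1$.
- If $\alpha<\alpha^*$, then $D_1>D_0$.

### B.1 Differences of $F$

**Lemma 3. Local differences:** Let $b$ be the distribution of a sum of independent Bernoulli variables with integer mean $j$ and variance $V$. As $V\to\infty$,

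$$\frac{b(j+1)}{b(j)}\to1,\qquad \ln\frac{b(j)^2}{b(j-1)b(j+1)}\sim\frac1V.$$

*Proof.* The characteristic function $\chi$ of the centered sum satisfies $|\chi(u)|\le e^{-2Vu^2/\pi^2}$ on $[-\pi,\pi]$. By the central limit theorem, $\chi(u/\sqrt V)\to e^{-u^2/2}$. Integrate $\chi$ against $1$, $2\cos u-2$, and $\sin u$. Fourier inversion and dominated convergence give $b(j)\sim(2\pi V)^{-1/2}$ and

$$b(j+1)+b(j-1)-2b(j)\sim-\frac{b(j)}V,\qquad b(j+1)-b(j-1)=o\Big(\frac{b(j)}{\sqrt V}\Big).$$

Both claims follow, the second by $4xy=(x+y)^2-(x-y)^2$. ∎

Let $2j/n\to\xi\in(-1,1)$. Tilt $P_\mu$ by $e^{2\theta_\mu J}$ so that its mean is $j$. With $t=\tanh\theta_\mu$, a sign with mean $\pm\mu$ gets mean $(t\pm\mu)/(1\pm\mu t)$. The tilt is thus determined by

$$\frac{2j}n=\frac{t(1-\mu^2)}{1-\mu^2t^2}.$$

In particular, $\tanh\theta_0=2j/n$, and the subtraction formula gives $\tanh(\theta_\lambda-\theta_0)=\lambda^2\tanh\theta_\lambda$. If $\tanh h=\lambda\tanh\theta_\lambda$, then $\sinh2h\to2\lambda\xi/(1-\lambda^2)$. Applying Lemma 3 to the tilted versions of $P_0$ and $P_\lambda$, we obtain

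$$F(j+1)-F(j)\to2\psi(\xi),\qquad \psi(\xi)=\operatorname{artanh}\Big(\lambda\tanh\Big(\frac12\operatorname{arsinh}\frac{2\lambda\xi}{1-\lambda^2}\Big)\Big).\tag{11}$$

Since $\operatorname{artanh}$ is convex on $[0,1)$,

$$0\le\psi(\xi)\le\frac\lambda2\operatorname{arsinh}\frac{2\lambda\xi}{1-\lambda^2}\qquad\text{for }\xi\ge0.\tag{12}$$

If $j=o(n)$, the tilted variance is $(1+o(1))(1-\mu^2)n/4$, and Lemma 3 gives

$$\nabla^2F(j)\triangleq F(j+1)-2F(j)+F(j-1)\sim\frac{4\lambda^2}{(1-\lambda^2)n}.\tag{13}$$

These limits hold along every such sequence $j=j(n)$. Hence (11) is uniform on compact subsets of $(-1,1)$, and (13) is uniform on any range $|j|\le o(n)$.

### B.2 Small imbalances

Let $1\le k=o(n)$. Taking a mixed difference in the signs of two input positions gives

$$G(i+1,\lambda)-2G(i,\lambda)+G(i-1,\lambda)=\lambda^2\,\mathbb E\,\nabla^2F(J'),$$

where $J'$ is the imbalance of the other $n-2$ outputs. For $|i|\le k$, Hoeffding's inequality gives $|J'|\le k+n^{2/3}$ except with probability $o(1/n)$. Also $|\nabla^2F|\le2L$ everywhere. By (13) and the evenness of $G$ in its first argument,

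$$G(k,\lambda)-G(0,\lambda)\sim\frac{2\lambda^4}{1-\lambda^2}\,\frac{k^2}n=\alpha^*L\,\frac{k^2}n.$$

The derivative $\partial_\mu G(k,\mu)$ is a sum of $n$ terms. Each is $\pm\frac12$ times the expectation of a first difference of $F$ at a point that is $o(n)$ with probability tending to one. The first differences are bounded and $\psi(0)=0$, so (11) shows that the derivative is $o(n)$, uniformly in $\mu\in[\mu_k,\lambda]$. Replacing $\lambda$ by $\mu_k$ therefore changes $G$ by $o(k^2/n)$.

Finally, $n(H(p_w)-H(p))=(\alpha L+o(1))k^2/n$. Together,

$$D_k-D_0=\big(\alpha^*-\alpha+o(1)\big)L\,\frac{k^2}n.\tag{14}$$

Taking $k=1$ proves part 2 of Theorem 4.

### B.3 Large imbalances

Let $\alpha>\alpha^*$ and $2k/n\to v\in(0,1]$, and put $\mu=\mu(v)=\max(0,\lambda-\alpha v^2/3)$. Then $2J/n\to\mu v<1$ in probability. By (11) and the Lipschitz bound on $F$,

$$\frac{D_k-D_0}n\to\Phi(v)\triangleq\int_0^{\mu v}\psi(\xi)\,d\xi-H\big(\tfrac34(1-\mu)\big)+H(p).$$

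We claim that $\Phi(v)<0$. This is clear if $\mu=0$. Since $\Phi(0)=0$, it remains to show that $\Phi'<0$ wherever $0<\mu<\lambda$.

Put $\ell(\mu)=H'(\frac34(1-\mu))=\ln\frac{1+3\mu}{1-\mu}$, so that $\ell(\lambda)=L$. By (12), $\mu'(v)\le0$, and $\mu\le\lambda$,

$$2\Phi'(v)\le\lambda\mu\operatorname{arsinh}\frac{2\lambda^2v}{1-\lambda^2}-\ell(\mu)\,\alpha v,\qquad v=\sqrt{3(\lambda-\mu)/\alpha}.$$

For fixed $\mu$, this upper bound is strictly decreasing in $\alpha$. It thus suffices to show that it is nonpositive at $\alpha=\alpha^*$. There, put $b=2\lambda^2v/(1-\lambda^2)$, so that $\alpha^*v=\lambda^2b/L$. The required inequality becomes

$$\frac{\ell(\lambda)/\lambda}{\ell(\mu)/\mu}\le\frac b{\operatorname{arsinh}b},\qquad\text{where } b^2=\frac{6L(\lambda-\mu)}{1-\lambda^2}.\tag{15}$$

The derivative $\ell'(\mu)=4/((1+3\mu)(1-\mu))$ is at least $3$ and is decreasing on $[0,1/3]$, and $\ell(0)=0$. If $\lambda\le1/3$, the left side of (15) is therefore at most $1$, and (15) holds.

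If $\lambda>1/3$, then $L>1$, so $(\lambda-\mu)/(1-\lambda)\le b^2/3$. We have

$$\frac{\ell(\mu)}\mu=\frac{\ln(1+3\mu)}\mu+\sum_{i\ge0}\frac{\mu^i}{i+1},$$

and the first term is decreasing in $\mu$. Hence

$$\frac{\ell(\lambda)}\lambda-\frac{\ell(\mu)}\mu\le\sum_{i\ge1}\frac{\lambda^i-\mu^i}i=\ln\Big(1+\frac{\lambda-\mu}{1-\lambda}\Big)\le\ln\Big(1+\frac{b^2}3\Big).$$

Write $b=\sinh a$. Then

$$1+\frac{b^2}3=\frac56+\frac16\cosh2a\le e^{a^2/2},$$

because the ratio of the coefficients of $a^{2i}$ is $8^i\,i!/(6\,(2i)!)\le8/9$ for $i\ge1$. Since $\ell(\mu)/\mu\ge3$, the left side of (15) is at most $1+a^2/6\le(\sinh a)/a$. This proves (15), and so $\Phi(v)<0$.

Suppose now that $D_k\ge D_0$ for some $k=k(n)\ge1$ and infinitely many $n$. Pass to a subsequence on which $2k/n$ converges. A limit of zero contradicts (14), and a positive limit contradicts $\Phi(v)<0$. This proves part 1 of Theorem 4. ∎

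## Appendix C: Supplementary results: Homopolymers

### C.1 Proof of Theorem 3

Take $k=m$ in (2), so that $\bar p_m=p$. With $\delta=(p'-p)/\lambda$, the constraint $m$ is forced if

$$H(p')-H(p)>L\left(\lambda\rho_m(\delta)+\frac{2(p'-p)}{3(m+1)}\right).\tag{16}$$

On $\mathcal A_m$, the channel is the memoryless $\mathrm{QSC}(p)$, whose transition matrix is symmetric. So $M(\mathbf y)$ is the probability that $\mathbf y$, sent through $\mathrm{QSC}(p)$, lands in $\mathcal A_m$. This requires a substitution in each constant interval of length $m+1$. Hence $M(\mathbf y)\le((m+1)p)^{d_m(\mathbf y)}$. By Lemma 2, a lossless constraint satisfies, for fixed $m$ and $n\to\infty$,

$$\mathbb E_{\mathbf Y\sim W_{\mathbf z}}d_m(\mathbf Y)\cdot\ln\frac1{(m+1)p}\le H(W_{\mathbf z})+o(n).\tag{17}$$

Below we use that $m\rho_m(\delta)\to\tau/(e^\tau-1)$ whenever $m\delta\to\tau>0$.

*Part 1.* After multiplication by $m/(\lambda L\tau)$, the two sides of (16) tend to $1$ and $1/(e^\tau-1)$. So (16) holds for large $m$ if $\tau>\ln2$.

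*Part 2.* After multiplication by $m/(\tau\ln m)$, the two sides of (16) tend to $1$ and $\gamma/(e^\tau-1)$. So (16) holds for large $m$ if $\tau>\ln(\gamma+1)$.

For $\mathbf z=\mathtt A^n$, (5) and (17) give $\rho_m(p')\ln\frac1{(m+1)p}\le H(p')$. With the same scaling, the two sides tend to $(\gamma-1)/(e^\tau-1)$ and $1$. So this inequality fails for large $m$ if $\tau<\ln\gamma$.

*Part 3.* Let $4e^{-B}\le p\le p'/2$. Then $L\le B-\ln(4/3)$, and $\rho_m(\delta)$ is exponentially small in $m$, uniformly in $p$. If $p\le m^{-2}$, then $H(p)=o(1/m)$, and the left side of (16) exceeds the right side by at least

$$\frac{2p'\ln(4/3)}{3(m+1)}-o(1/m)>0.$$

If $p>m^{-2}$, the right side of (16) is $O(m^{-1}\ln m)$, while the left side is at least $H(p')-H(p'/2)$. In both cases the constraint is forced.

Now let $p\le e^{-B}/(2m)$, and take $\mathbf z=(\mathtt A^{m+1}\mathtt C^m\mathtt G^m)^K$. Join each run of $\mathtt C$ or $\mathtt G$, except the last one, with the adjacent $\mathtt A$. This gives $2K-1$ disjoint intervals of length $m+1$. Each is constant at the output with probability at least $\frac{p'}3(1-p)^m$. So (17) requires

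$$\frac{2p'}3(1-p)^m\ln\frac1{(m+1)p}\le(m+1)H(p')+2mH(p).$$

For large $m$, the logarithm is at least $B+1/2$, and $(1-p)^m\ge1-e^{-B}$. The left side is thus at least $(m+1)H(p')+p'/3-o(1)$. Since $mH(p)\to0$, the inequality fails. ∎

### C.2 Exponential and logarithmic growth

**Theorem 5. Cutoffs for two further growth models:** Let $p\to0$ and $\Lambda=\ln(1/p)$.

1. If $p_r=\min(3/4,\,pe^{\alpha(r-1)})$ with fixed $0<\alpha<\ln16$, then both $m^*$ and $m^{**}$ equal $\big(\Lambda-(1+o(1))\ln\Lambda\big)/\alpha$.
2. If $p_r=\min(3/4,\,p+\alpha\ln r)$ with $\alpha=p$, then both $m^*$ and $m^{**}$ equal $\alpha^{-1+o(1)}$.

In both cases, as in part 1 of Theorem 2, the substitution rate at the cutoff is $(m^*)^{-1+o(1)}$.

*Proof.* Fix $\eta\in(0,1)$ and note that $L\sim\Lambda$.

For the lower bounds, take $m=\lfloor(\Lambda-(1+\eta)\ln\Lambda)/\alpha\rfloor$ in the first model and $m=\lfloor\alpha^{-1+\eta}\rfloor$ in the second. In both, $(m+1)H(p_{m+1})\to0$. So the right side of (3) tends to zero and the left side tends to infinity, which gives $m^*>m$.

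For the upper bound in the first model, let $r-1\ge(\Lambda-(1-\eta)\ln\Lambda)/\alpha$, so that $p_r\ge\Lambda^{-1+\eta}$. Take $k=\lfloor\Lambda/(2\alpha)\rfloor$. Then $\bar p_k(\delta_r)\le\sqrt p$, and

$$\rho_k(\delta_r)\le4(1-\delta_r)^{k+1}\le4e^{-\Lambda^\eta/(4\alpha)}.$$

By concavity, $H(p_r)\ge\frac43p_r\ln4$. Hence, uniformly in $r$,

$$\Delta_r\ge\Big(\frac43\ln4-\frac{2\alpha}3-o(1)\Big)p_r>0.$$

For the upper bound in the second model, let $r\ge\alpha^{-1-\eta}$. By the argument following Lemma 1, it suffices to make the right side of (6) positive. Take $k=\infty$. For both choices of $s$ below, $\delta\ge2\alpha$ when $\alpha$ is small. Since $1+g(\delta)\le2/\delta$, Jensen's inequality gives

$$\bar p_\infty(\delta)\le\alpha(1+\Lambda),\qquad H(\bar p_\infty(\delta))\le(1+o(1))\alpha\Lambda^2.$$

The last term of (6) contributes at most $L/r=o(\alpha)$.

If $r>\alpha^{-3}$, take $s=p$. Then $H(p_r)\ge(3-o(1))\alpha\Lambda^2$ and $\mathbb E|p_R-s|\le\alpha\Lambda$, so the right side of (6) is positive.

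If $r\le\alpha^{-3}$, take $s=p_j$ with $j=\lceil\alpha^{-1+\eta/2}\rceil$. Then $\delta=O(\alpha\Lambda)$. The event $R<j$ requires a substitution in $\mathbf V$, or an end of $\mathbf V$, within distance $j$ of the chosen position. So $\Pr(R<j)=O(j\delta+j/r)=o(1)$, and

$$\mathbb E|p_R-s|\le\bar p_\infty(\delta)-s+2s\Pr(R<j)\le(\eta/2+o(1))\alpha\Lambda.$$

Since $H(p_r)\ge(1+\eta-o(1))\alpha\Lambda^2$, the right side of (6) is at least $(\eta/2-o(1))\alpha\Lambda^2>0$. As $\eta$ was arbitrary, both claims follow. ∎
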